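# What an Emergency Exit Is Worth: Asymptotically Exact Regret for Many Long-Term Experts with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trading game of Uziel and El-Yaniv (2020), a player buys the portfolio of one of $l$ long-term experts every $d$ days, and may abandon it in between for the portfolio of a short-term "emergency" expert. We determine the minimax regret of this game up to a factor $1+o(1)$ as $l\to\infty$. The market is oblivious, with bounded relative prices, arbitrarily many stocks and proportional commissions. Against paths with $k$ transitions in $T$ days, where $k$ and $T$ are known and $(k+1)\ln l=o(T)$, the regret is asymptotic to $\kappa\sqrt{2(k+1)(T/d)\ln l}$ for an explicit $\kappa$. The optimal strategy combines exponential weights with a randomized stop-loss rule. The formula shows exactly when the emergency option lowers the leading constant, and by how much. For example, with no commissions and symmetric bounds on log-returns, an exit to cash multiplies the regret by $(2d+1)/(3d)$.

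## 1 Introduction

In online portfolio selection (Cover, 1991), a player repeatedly divides its wealth among stocks without knowing future prices. Commissions make frequent trading expensive, and one remedy is to trade only every $d$ days. The player is then tied to a position that may turn out badly long before the next trading day.

Uziel and El-Yaniv (2020) proposed to soften this commitment. Besides $l$ long-term experts, their player has a short-term expert to which it can escape on any day. With the loss of a $d$-day period scaled to $[0,1]$, they give the regret bound
$$4\sqrt{(k+1)(T/d)\ln l}+\tfrac{3k+1}{2}\ln T+(k+1)\ln l+O(k)\tag{1}$$
for their algorithm, LSPE, against paths with $k$ transitions. The emergency option helps in their experiments, but in (1) it only adds terms. We ask how far (1) can be lowered, and whether the option has any worst-case value.

We answer both questions for a player who holds only recommended portfolios, knows $k$ and $T$, and faces an oblivious market with arbitrarily many stocks. Let relative prices lie in $[c_1,c_2]$ and let the commission rate be $\gamma$. Suppose that the stocks in short-term portfolios have relative prices at least $c_0$. The choice $c_0=c_1$ assumes nothing about the short-term expert, and $c_0=1$ covers cash. As $l\to\infty$ with $(k+1)\ln l=o(T)$, the minimax regret is
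$$(1+o(1))\,\kappa\sqrt{2(k+1)(T/d)\ln l},$$
where $\kappa$ is given by a one-line recursion. In this regime:

- With no assumption on the short-term expert, the constant $4$ in (1) can be replaced by $1/\sqrt2$ and by nothing smaller. The $\ln T$ term can be removed.
- The emergency option lowers the constant if and only if $(c_1/c_0)^{d-1}<1-\gamma$.
- For $\gamma=0$ and $c_0=1$, the option multiplies the regret by $(2d+1)/(3d)$ when $c_1c_2=1$. If instead $c_1\to0$ with $c_2$ fixed, the factor tends to $1/d$.

We also find the asymptotic value when $(k+1)\ln l$ is proportional to $T$. Under a growth condition on $T/k$, we do the same for an investor who splits its capital among separate accounts, each of which plays the game.

## 2 Online Portfolio Selection

There are $n$ stocks and $T$ days. On day $t$ the player holds a portfolio $\mathbf b_t$ in the probability simplex, and the market reveals relative prices $\mathbf X_t\in[c_1,c_2]^n$, where $0<c_1<c_2$. Wealth is multiplied by $\langle\mathbf b_t,\mathbf X_t\rangle$. The portfolio drifts to $\hat{\mathbf b}_t$, whose coordinates are $b^t_ix^t_i/\langle\mathbf b_t,\mathbf X_t\rangle$.

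### 2.1 Introducing Transaction Costs

We use the cost model of Uziel and El-Yaniv (2020). At commission rate $\gamma\in[0,1)$, the final wealth is
$$R^\gamma=\prod_{t=0}^{T-1}\langle\mathbf b_t,\mathbf X_t\rangle\Big(1-\frac\gamma2\|\mathbf b_{t+1}-\hat{\mathbf b}_t\|_1\Big).$$
We work with the *loss* $L=T\ln c_2-\ln R^\gamma$. Each day contributes a market loss in $[0,\sigma]$ and each trade contributes a commission in $[0,\lambda]$, where
$$\sigma=\ln\frac{c_2}{c_1},\qquad\lambda=\ln\frac1{1-\gamma}.$$
A trade between portfolios with disjoint supports costs exactly $\lambda$.

## 3 Related Work and Contributions

For $N$ rounds, $l$ experts and losses in $[0,B]$, the minimax regret is asymptotic to $\frac B2\sqrt{2N\ln l}$ when $N$ and then $l$ tend to infinity (Cesa-Bianchi et al., 1997; Cesa-Bianchi and Lugosi, 2006). This settles our problem when there are no commissions, transitions or emergency updates. Our lower bound follows the method of independent random experts and large deviations used by Vovk (1998).

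Switching costs are usually handled by coupling consecutive choices of expert (Blum and Burch, 2000; Kalai and Vempala, 2005; Geulen et al., 2010). These analyses add a switching term of the same order as the regret. Altschuler and Talwar (2018) give optimal rates under switching budgets. Azimzadeh and Bayraktar (2026) derive continuum limits for a fixed number of experts and an adaptive adversary. To handle transitions, we borrow the projection of Herbster and Warmuth (2001) and the shifted weights of Buchbinder et al. (2012).

Splitting capital among separate accounts gives regret $\ln l$ against $l$ strategies, with or without commissions (Blum and Kalai, 1999). The square-root term in (1) comes from holding one long-term portfolio at a time. We treat both kinds of investor.

The closest idea to ours is due to Neu and Zhivotovskiy (2020). In binary prediction, they use randomized abstention to close the gap between the loss of exponential weights and its mix loss. Their learner abstains before the outcome, whereas ours leaves a position after suffering part of its loss. Cesa-Bianchi et al. (2026) use gains from moves inside a block to pay for a second-moment term under partial feedback. Distributions that make a seller indifferent about when to sell are familiar from one-way trading (El-Yaniv et al., 2001).

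Our contribution has three components. A stop-loss rule bounds the player's expected loss by a concave function of its expert's loss, which allows us to go below the constant $B/2$. A convexity argument absorbs the commissions for changing experts with no increase in the constant. Finally, a market in which stopping never pays shows that both steps are asymptotically tight.

## 4 Long- and Short-Term Predictions

**The framework.** Let $T=Nd$ with $d\ge2$ and $l\ge2$. Time is divided into $N$ periods. From now on, $t=1,\dots,d$ numbers the days within a period.

Before each period, the $l$ long-term experts announce portfolios and the player must buy one of them. This happens once more after the last period, which fixes the final commission. After each day $t<d$, the short-term expert announces a portfolio, and the player may make an *emergency update* to it. No other trades are allowed.

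The stocks in a short-term portfolio have relative prices at least $c_0\in[c_1,c_2]$ until the period ends. Their daily loss is therefore at most $\sigma_0=\ln(c_2/c_0)$. The player may randomize and knows all parameters. The adversary fixes $n$, the prices and all recommendations in advance.

A *$k$-transition path* is a legal play with at most $k$ emergency updates that changes its long-term expert only at the end of a period containing an update. Let $R^*_k$ be the largest wealth of such a path. We study two criteria, indexed by $\theta\in\{0,1\}$:
$$\mathbf{Regret}_0=\ln R^*_k-\mathbb E\ln R^\gamma,\qquad\mathbf{Regret}_1=\ln R^*_k-\ln\mathbb ER^\gamma .$$
Their minimax values are denoted by $\mathcal V_0$ and $\mathcal V_1$.

The first criterion is the usual expected regret. The second is the regret of an investor who opens a separate account for each outcome of the player's coins, without netting trades between accounts. The analysis of LSPE computes its wealth as such a weighted sum over transition paths. Under that accounting, lower bounds on $\mathcal V_1$ apply to LSPE.

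In a given period, expert $i$ has daily losses $y_{1,i},\dots,y_{d,i}\in[0,\sigma]$ and pays a *closing commission* $a_i\in[0,\lambda]$ to reach its next portfolio. Its period loss is
$$Y_i=\sum_ty_{t,i}+a_i\in[0,B],\qquad B=d\sigma+\lambda .$$
Let $L^*_k$ be the smallest sum of period losses along a sequence of experts with at most $k$ changes.

For $s\ge0$, define $\phi_s(y)=\int_0^ye^{-sw}dw$. It satisfies
$$\phi_s(y+w)=\phi_s(y)+e^{-sy}\phi_s(w).\tag2$$
Write $\mathcal M(U)=\phi_\theta^{-1}(\mathbb E\phi_\theta(U))$. This is $\mathbb EU$ for $\theta=0$ and $-\ln\mathbb Ee^{-U}$ for $\theta=1$. Then
$$-2kB\le\mathbf{Regret}_\theta-\big(\mathcal M(L)-L^*_k\big)\le kB.\tag3$$
Indeed, a path incurs its expert's period loss in all but at most $k$ periods, and a nonnegative loss in those. Conversely, any sequence with at most $k$ changes becomes a path if we insert an emergency update before each change. Each affected period then costs at most $2B$.

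**The slide.** To *stop* after day $t$ means to take the option with the smaller guaranteed remaining loss. Either the player moves to the short-term portfolio and holds it, or it keeps its present portfolio. Ties are resolved by keeping. Including a closing trade to any expert, the remaining loss is at most
$$r_t=\min\{(d-t)\sigma_0+2\lambda,\ (d-t)\sigma+\lambda\}.$$
Note that $r_d=\lambda$ and $r_{t+1}\le r_t\le r_{t+1}+\sigma$. Put $m=\sigma+r_1$.

Define random variables $D_d=\sigma+\lambda$ and $D_t=\sigma+\xi_tD_{t+1}$, where the $\xi_t\in\{0,1\}$ are independent and
$$\mathbb P(\xi_t=1)=\frac{\phi_\theta(r_t)}{\phi_\theta(\sigma+r_{t+1})}.$$
Backward induction using (2) gives
$$\mathbb E\phi_\theta(\xi_tD_{t+1})=\phi_\theta(r_t),\qquad\mathbb E\phi_\theta(D_t)=\phi_\theta(\sigma+r_t).\tag4$$
We call $D=D_1$ the *slide*. It is the loss of a position that keeps falling just often enough that holding it is as good as paying $r_t$.

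Let $D^q$ equal $D$ with probability $q$ and $0$ otherwise. Set
$$\mu_q=\mathcal M(D^q)=\phi_\theta^{-1}\big(q\phi_\theta(m)\big),\qquad K_q(\eta)=\ln\mathbb Ee^{\eta(\mu_q-D^q)},$$
$$\Lambda(\eta)=\max_{q\in[0,1]}K_q(\eta),\qquad\psi_\theta(\rho)=\inf_{\eta>\theta}\frac{\rho+\Lambda(\eta)}\eta .$$
For the slide with $\theta=0$, let
$$\kappa=\frac{\mathbb ED^2}{2\,\mathbb ED}.$$

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $\sigma,\ \sigma_0$ | Largest daily loss of a long-term and of a short-term portfolio |
| $\lambda,\ B$ | Largest commission and largest period loss of an expert |
| $r_t$ | Guaranteed remaining loss on stopping after day $t$ |
| $D,\ m$ | The slide and its value $\mathcal M(D)$ |
| $\psi_\theta,\ \kappa$ | Asymptotic regret per period and its square-root constant |

**The algorithm.** Fix a learning rate $\eta>\theta$ and define
$$A_t=\frac{\mathbb E\phi_\theta(D_t)}{\mathbb E\phi_\eta(D_t)},\qquad h_t=1-e^{-(\eta-\theta)\sigma}\frac{A_t}{A_{t+1}},\qquad H_t(y)=h_t\,\frac{e^{\theta y}\phi_\theta(y)}{e^{\theta\sigma}\phi_\theta(\sigma)}.$$
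Write $A=A_1$. After a loss $y_t$ on day $t<d$, the *stop-loss rule* stops with probability $H_t(y_t)$, unless it has already stopped. For $\theta=0$ this probability is proportional to the day's loss.

When the rule is applied to expert $i$, its *charge* $\hat Y_i$ is $y_{1,i}+\dots+y_{t,i}+r_t$ if it stops after day $t$, and $Y_i$ if it never stops.

> **Algorithm 1** Stop-loss exponential weights
>
> **Parameters:** $\theta$, $\eta>\theta$ and $\varepsilon\in[0,1)$, with $\varepsilon=0$ if $\theta=1$.
>
> Let $p=\pi$ be uniform and draw an expert from $\pi$. In each period:
>
> 1. Buy the current expert's portfolio and apply the stop-loss rule.
> 2. When the next long-term portfolios are announced, set
> $$Z=\sum_ip_ie^{-\eta Y_i},\quad\tilde p_i=\frac{p_ie^{-\eta Y_i}}Z,\quad p'_i=\max\Big\{\frac\varepsilon l,\beta\tilde p_i\Big\},\quad\pi'_i=\frac{p'_i-\varepsilon/l}{1-\varepsilon},$$
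> where $\beta\in(0,1]$ makes $p'$ sum to one.
> 3. Let $v_i=\pi_i\mathbb E[e^{-\theta\hat Y_i};\text{no stop}]$ and $v_0=\sum_i\pi_i\mathbb E[e^{-\theta\hat Y_i};\text{stop}]$. Find $W>0$ such that
> $$\sum_{i=1}^l(W\pi'_i-v_i)^+=v_0+\sum_{i=1}^le^{-\theta(\lambda-a_i)}(v_i-W\pi'_i)^+.\tag5$$
> 4. If the rule did not stop, keep the current expert $i$ with probability $\min\{1,W\pi'_i/v_i\}$. In all other cases, draw an expert with probabilities proportional to $(W\pi'_i-v_i)^+$.
> 5. Set $p\leftarrow p'$ and $\pi\leftarrow\pi'$.

The difference between the two sides of (5) is continuous and strictly increasing in $W$. It is negative at $0$ and unbounded, so there is a unique root. For $\theta=0$ the root is $W=1$.

**Theoretical guarantee.** Our main result gives matching upper and lower bounds.

**Theorem 1.** *Fix $d,c_0,c_1,c_2,\gamma$ and $\theta$. Let $l\to\infty$, and let $N$ and $k$ vary in any way that keeps*
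$$\rho=\frac{(k+1)\ln l}N$$
*bounded. If $\theta=1$, assume also that $k=0$ or $\ln(N/k)=o(\ln l)$. Then*
$$\mathcal V_\theta=(1+o(1))\,N\psi_\theta(\rho).$$
*The lower bound uses $2l+1$ stocks. For $k=0$, the inequality $\mathcal V_\theta\le N\psi_\theta(\rho)$ holds for all $l$ and $N$.*

*Proof.* We first analyze the stop-loss rule and the function $\Lambda$. We then bound the regret of the algorithm, and finally construct the hard market.

**The stop-loss rule.** The ratio $\phi_\theta(y)/\phi_\eta(y)$ is the average of the increasing function $e^{(\eta-\theta)w}$ over $[0,y]$, with weight $e^{-\eta w}$. Hence, for $y>0$,
$$\phi_\theta(y)/\phi_\eta(y)\ \text{ is increasing in }y\text{ and lies in }(1,e^{(\eta-\theta)y}].\tag6$$

**Lemma 1.** *We have $1<A_d\le\dots\le A_1\le1+(\eta-\theta)\phi_\theta(m)$. For $t<d$ we have $h_t\in[0,1)$ and*
$$A_t\phi_\eta(\sigma)=\phi_\theta(\sigma)+e^{-\theta\sigma}h_t\phi_\theta(r_t).\tag7$$

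*Proof.* Put $A_{d+1}=\phi_\theta(\lambda)/\phi_\eta(\lambda)$, or $1$ if $\lambda=0$. This also defines $h_d$. By (6), $A_t>1$ for $t\le d$, and $1\le A_{d+1}\le A_d$. By (2) and (4), for $t\le d$,
$$\mathbb E\phi_\eta(D_t)=\phi_\eta(\sigma)+e^{-\eta\sigma}\phi_\theta(r_t)/A_{t+1}.$$
Multiplying by $A_t$ gives (7) for all $t\le d$.

If $h_t<0$, then (7) and (6) give $A_t\le e^{(\eta-\theta)\sigma}$. Thus $h_t\ge1-1/A_{t+1}\ge0$, a contradiction.

Let $\bar h=1-e^{-(\eta-\theta)\sigma}$. The inequality $A_t\ge A_{t+1}$ is equivalent to $h_t\le\bar h$, and it holds for $t=d$. If $h_{t+1}\le\bar h<h_t$, then (7) and $r_t\ge r_{t+1}$ give $A_t\ge A_{t+1}$, again a contradiction. So $h_t\le\bar h$ for all $t$.

Finally, write $P=\phi_\theta(\sigma)$, $Q=\phi_\eta(\sigma)$ and $x=\phi_\theta(r_1)$. Equation (7) with $h_1\le\bar h$ gives $A_1Q\le P+(\eta Q-\theta P)x$. Since $\phi_\theta(m)=P+(1-\theta P)x$,
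$$Q\big[1+(\eta-\theta)\phi_\theta(m)\big]-A_1Q\ \ge\ (Qe^{-\theta\sigma}-Pe^{-\eta\sigma})(1-\theta x).$$
The first factor is nonnegative by (6), and the second equals $e^{-\theta r_1}$. □

**Lemma 2.** *For all daily losses in $[0,\sigma]$ and every closing commission in $[0,\lambda]$, the stop-loss rule satisfies*
$$\mathbb E\phi_\theta(\hat Y)\le A\,\phi_\eta(Y).$$

*Proof.* Let $G_t$ be the expectation of $\phi_\theta$ of the charge from day $t$ onward, given no earlier stop. We show by backward induction that $G_t\le A_t\phi_\eta(y_t+\dots+y_d+a)$. For $t=d$ this follows from (6).

For $t<d$, put $y=y_t$ and $w=y_{t+1}+\dots+y_d+a$. By (2) and the induction hypothesis,
$$G_t\le\phi_\theta(y)+e^{-\theta y}H_t(y)\phi_\theta(r_t)+e^{-\theta y}(1-H_t(y))A_{t+1}\phi_\eta(w).$$
The right side is affine in $z=\phi_\theta(y)$. The target $A_t\phi_\eta(y+w)$ is concave in $z$, since its derivative in $z$ is a positive multiple of $e^{-(\eta-\theta)y}$. It therefore suffices to compare them at $y=0$ and $y=\sigma$.

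At $y=0$ we use $A_{t+1}\le A_t$. At $y=\sigma$, equation (7) and the definition of $h_t$ turn the right side into
$$A_t\phi_\eta(\sigma)+e^{-\eta\sigma}A_t\phi_\eta(w)=A_t\phi_\eta(\sigma+w).\qquad\square$$

**The function $\Lambda$.** The next lemma links the stop-loss guarantee to the slide.

**Lemma 3.** *The following hold for $\eta>\theta$.*

*(a) For all $Z\in(0,1]$, we have $\phi_\theta^{-1}\big(A(1-Z)/\eta\big)\le(\Lambda(\eta)-\ln Z)/\eta$.*

*(b) $\Lambda$ is smooth at $\eta$, and some $q=q(\eta)$ satisfies $K_q(\eta)=\Lambda(\eta)$ and $K_q'(\eta)=\Lambda'(\eta)$.*

*(c) The function $I(\eta)=\eta\Lambda'(\eta)-\Lambda(\eta)$ is nondecreasing and unbounded, and $\psi_\theta(I(\eta))=\Lambda'(\eta)$. The limit $\rho^*=I(\theta+)$ is zero for $\theta=0$ and positive for $\theta=1$. In the latter case $\psi_1(\rho)\le\rho$, with equality exactly when $\rho\le\rho^*$.*

*(d) $\psi_\theta$ is nondecreasing and $\psi_\theta(\rho)/\rho$ is nonincreasing. For each $\bar\rho$ there is a $C$ such that $\psi_\theta(\rho)\ge\rho/C$ for $\rho\le\bar\rho$, and $\eta^2\le CI(\eta)$ whenever $I(\eta)\le\bar\rho$.*

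*Proof.* We have $K_q(\eta)=f(\mu_q)$, where
$$f(\mu)=\eta\mu+\ln\Big(1-\frac{\eta\phi_\theta(\mu)}A\Big),\qquad f'(\mu)=\eta\,\frac{A-1-(\eta-\theta)\phi_\theta(\mu)}{A-\eta\phi_\theta(\mu)}.$$
By Lemma 1,
$$q(\eta)=\frac{A-1}{(\eta-\theta)\phi_\theta(m)}\in(0,1].$$
Thus $\mu_{q(\eta)}$ maximizes $f$ over its whole domain, and $\max f=\Lambda(\eta)$. Evaluating $f$ at $\phi_\theta^{-1}(A(1-Z)/\eta)$ proves (a). This point is well defined because $A<\eta$ when $\theta=1$.

The formula for $q(\eta)$ shows that $\Lambda$ is smooth on $(\theta,\infty)$. The function $K_{q(\eta)}$ touches $\Lambda$ from below at $\eta$, which proves (b).

As a maximum of convex functions, $\Lambda$ is convex, so $I$ is nondecreasing. Also $\Lambda\ge0$ and $\Lambda(\theta)=0$. The derivative of $(\rho+\Lambda(\eta))/\eta$ is $(I(\eta)-\rho)/\eta^2$. This gives $\psi_\theta(I(\eta))=\Lambda'(\eta)$ and the comparison of $\psi_1(\rho)$ with $\rho$.

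Suppose that $I\le\rho$ everywhere. Then $(\rho+\Lambda(\eta))/\eta$ is nonincreasing. Its limit is at least $m$, because $K_q(\eta)\ge\eta\mu_q+\ln(1-q)$ for every $q<1$. Hence $\Lambda(\eta)-\eta m\ge-\rho$. But
$$e^{K_q(\eta)-\eta m}\le(1-q)e^{-\eta(m-\mu_q)}+e^{-\eta\sigma},$$
which tends to $0$ uniformly in $q$ as $\eta\to\infty$. So $I$ is unbounded.

For $\theta=1$, the strictly convex function $K_{1/2}$ vanishes at $0$ and $1$. Therefore $\rho^*=\Lambda'(1+)\ge K'_{1/2}(1)>0$. For $\theta=0$, the function $A$ is analytic near $\eta=0$, and
$$A=1+\kappa\eta+O(\eta^2),\qquad\Lambda=A-1-\ln A,\qquad I(\eta)=\tfrac12\kappa^2\eta^2+O(\eta^3).\tag8$$
This completes (c).

The function $\psi_\theta$ is an infimum of nonnegative increasing affine functions, which gives the monotonicity claims in (d). The set $\{\eta:I(\eta)\le\bar\rho\}$ is bounded. On it, $\eta^2\le CI(\eta)$ follows from the monotonicity of $I$ together with (8) or $\rho^*>0$. Finally, $\psi_\theta(\rho)\ge\rho/\eta$ if $\rho=I(\eta)$, and $\psi_1(\rho)=\rho$ if $\rho\le\rho^*$. □

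**Absorbing the switching costs.** In each period, charge the player $\hat Y_i$ for its current expert $i$. Add $\lambda-a_i$ if it draws a new expert without having stopped. The total charge is at least the actual loss.

Let $\hat L_j$ be the total charge in the first $j$ periods. By induction,
$$\mathbb E\big[e^{-\theta\hat L_j};\text{ the next expert is }i\big]=W_1\cdots W_j\,\pi'_i,\tag9$$
where $\pi'$ is computed in period $j$. Indeed, after division by $W_1\cdots W_{j-1}$, keeping expert $i$ contributes $\min\{v_i,W\pi'_i\}$. The new draws have total weight equal to the right side of (5), so they contribute $(W\pi'_i-v_i)^+$.

Within a period, define
$$u_i=(\lambda-a_i)\mathbf 1\{v_i>W\pi'_i\},\qquad Z^u=\sum_ip_ie^{-\eta(Y_i+u_i)}=Z\sum_i\tilde p_ie^{-\eta u_i}.$$
Let $\hat Y^u_i$ be the charge of the stop-loss rule when $a_i$ is replaced by $a_i+u_i$. This is still a legal closing commission, and the stopping decisions do not depend on it. Lemma 2 therefore gives
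$$\mathbb E\phi_\theta(\hat Y^u_i)\le A\phi_\eta(Y_i+u_i).\tag{10}$$

**Regret bound for $\theta=0$.** By (9), the current expert has law $\pi$. The expected charge of the period is
$$\Gamma=\sum_i\pi_i\mathbb E\hat Y_i+\sum_iu_i(v_i-\pi'_i)=\sum_i\pi_i\mathbb E\hat Y^u_i-\langle\pi',u\rangle.$$
Apply (10) and express $\pi,\pi'$ through $p,p'$:
$$(1-\varepsilon)\Gamma\le\frac{A(1-Z^u)}\eta-\langle p',u\rangle-\frac\varepsilon l\sum_i\big[A\phi_\eta(Y_i+u_i)-u_i\big].$$
We bound the three terms separately.

- By Lemma 3(a) and Jensen's inequality, the first is at most $(\Lambda-\ln Z)/\eta+\langle\tilde p,u\rangle$.
- Since $\tilde p_i\ge(\varepsilon/l)e^{-\eta B}$, we have $\sum_i(p'_i-\tilde p_i)^+\le\varepsilon\eta B$. Hence $\langle\tilde p-p',u\rangle\le\varepsilon\eta B^2$.
- Since $A\ge1$, $\phi_\eta(y)\ge y-\eta y^2/2$ and $Y_i+u_i\le B$, each bracket is at least $Y_i-\eta B^2/2$.

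Together these give
$$(1-\varepsilon)\Gamma+\frac\varepsilon l\sum_iY_i\le\frac{\Lambda-\ln Z}\eta+\frac32\varepsilon\eta B^2.\tag{11}$$

Let $i^*$ be the comparator's expert in this period, and put $w_i=(1-\varepsilon)\mathbf 1\{i=i^*\}+\varepsilon/l$. The quantity $\ln(p'_i/\tilde p_i)-\ln\beta$ is nonnegative, and it vanishes unless $p'_i=\varepsilon/l\le w_i$. Therefore
$$\sum_iw_i\ln\frac{p'_i}{\tilde p_i}\ge\sum_ip'_i\ln\frac{p'_i}{\tilde p_i}\ge0.$$
It follows that $-\ln Z\le\eta\langle w,Y\rangle+\sum_iw_i\ln(p'_i/p_i)$. Substituting into (11),
$$(1-\varepsilon)(\Gamma-Y_{i^*})\le\frac1\eta\Big[\Lambda+(1-\varepsilon)\ln\frac{p'_{i^*}}{p_{i^*}}+\frac\varepsilon l\sum_i\ln\frac{p'_i}{p_i}\Big]+\frac32\varepsilon\eta B^2.$$

Now sum over the periods. The last sum telescopes to a nonpositive number, because $p$ starts uniform. The terms $\ln(p'_{i^*}/p_{i^*})$ total at most $\ln l$ on the comparator's first segment and at most $\ln(l/\varepsilon)$ on each later one. By (3),
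$$\mathbf{Regret}_0\le\frac{\ln l+k\ln(l/\varepsilon)}\eta+\frac N{1-\varepsilon}\Big(\frac{\Lambda(\eta)}\eta+\frac32\varepsilon\eta B^2\Big)+kB.\tag{12}$$

For $k=0$, take $\varepsilon=0$ and optimize $\eta$ to obtain $N\psi_0(\rho)$. In general, take $\varepsilon=1/\ln l$ and choose $\eta$ with $I(\eta)=\rho$. Lemma 3(d) gives $\eta\le C\rho/\eta\le C\psi_0(\rho)$. For either value of $\theta$, it also gives
$$k\le N\rho/\ln l=o\big(N\psi_\theta(\rho)\big).\tag{13}$$
Thus the right side of (12) is $(1+o(1))N\psi_0(\rho)$.

**Regret bound for $\theta=1$.** Here $\pi=p$ and $\pi'=\tilde p$. Equation (5) reads $\sum_ie^{-u_i}(W\tilde p_i-v_i)=v_0$. By (10) and Lemma 3(a),
$$W\sum_i\tilde p_ie^{-u_i}=\sum_ip_i\mathbb Ee^{-\hat Y^u_i}\ge1-\frac{A(1-Z^u)}\eta\ge e^{-\Lambda/\eta}(Z^u)^{1/\eta}.$$
Since $\eta>1$, Jensen's inequality gives $\sum_i\tilde p_ie^{-u_i}\le(Z^u/Z)^{1/\eta}$. Hence $-\ln W\le(\Lambda-\ln Z)/\eta$.

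The product of the normalizers $Z$ over all periods is at least $e^{-\eta L^*_0}/l$. By (9),
$$\mathcal M(L)-L^*_0\le\frac{\ln l+N\Lambda(\eta)}\eta,$$
which proves the claim for $k=0$.

For $k\ge1$, regard each sequence of experts with at most $k$ changes as a single long-term expert. There are at most $l^{k+1}(eN/k)^k$ such sequences, and the best has loss at most $L^*_k+k\lambda$. Therefore
$$\mathcal V_1\le N\psi_1\Big(\rho+\frac kN\ln\frac{eN}k\Big)+2kB.$$
The argument of $\psi_1$ is $(1+o(1))\rho$ by assumption. Lemma 3(d) and (13) finish the upper bound.

**A market in which stopping does not pay.** Take $2l+1$ stocks. One has constant relative price $c_0$ and is always the short-term portfolio. Each long-term expert has two private stocks with identical prices, and holds one of them.

In each period some experts are *marked*. The stocks of an unmarked expert have relative price $c_2$ throughout. A marked expert receives fresh independent copies of $\xi_1,\dots,\xi_{d-1}$. Its stocks have relative price $c_1$ on day $1$, and on day $t+1$ whenever $\xi_1=\dots=\xi_t=1$. On all other days they have relative price $c_2$.

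An expert moves to its other stock at the end of the period if and only if all $d$ of its relative prices were $c_1$. Thus a marked expert's period loss is distributed as $D$, and an unmarked expert's is $0$.

**Lemma 4.** *Suppose that in each of $N'$ fixed periods the marked set is drawn independently of the past, with each expert marked with probability $q$. Then, for every player, the average of $\mathcal M(L)$ over the market is at least $N'\mu_q$.*

*Proof.* Fix the player's coins and the history before one of these periods. Let $i$ be the chosen expert and let $U$ be the player's loss in the period.

If there is no emergency update, then $U\ge Y_i$, because the closing trade costs either $a_i$ or $\lambda$. If the first update follows day $t$, then $U\ge y_{1,i}+\dots+y_{t,i}+r_t$. Given all observations through day $t$, the expert's remaining loss is either zero or distributed as $\xi_tD_{t+1}$. By (2) and (4), the conditional expectation of $\phi_\theta(Y_i)$ is therefore at most that of $\phi_\theta(U)$.

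Summing over these cases gives $\mathbb E\phi_\theta(U)\ge\mathbb E\phi_\theta(Y_i)=\phi_\theta(\mu_q)$. Losses in the other periods are nonnegative. For $\theta=0$, add over periods. For $\theta=1$, iterated conditioning gives $\mathbb Ee^{-L}\le e^{-N'\mu_q}$ over both sources of randomness. Jensen's inequality over the market then proves the claim. □

**The lower bound.** Fix $\delta\in(0,1)$. By Lemma 3(c), we can choose $\eta$ with
$$I(\eta)=\max\{(1-\delta)\rho,\ (1+\delta)\rho^*\}.$$
Let $q=q(\eta)$ and $J=\lfloor(1-\delta)\ln l/I(\eta)\rfloor$. Then $J\to\infty$ and $(k+1)J\le N$. Lemma 3(d) and the inequality $\Lambda'\ge I/\eta$ give
$$\eta\sqrt J=O(\sqrt{\ln l}),\qquad\sqrt J=o\big(J\Lambda'(\eta)\big).\tag{14}$$

Use $k+1$ consecutive segments of $J$ periods, in which experts are marked independently with probability $q$. Mark nobody in the remaining periods. Within one segment, let $S_i$ be $J\mu_q$ minus the loss of expert $i$. These variables are independent and identically distributed. By Lemma 4 and (3),
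$$\mathcal V_\theta\ge(k+1)\,\mathbb E\max_iS_i-2kB.\tag{15}$$

Tilt the law of $S_i$ by the density $e^{\eta S_i-J\Lambda(\eta)}$. By Lemma 3(b), the tilted mean is $J\Lambda'(\eta)$. The tilted variance is at most $JB^2/4$. By Chebyshev's inequality, $|S_i-J\Lambda'(\eta)|\le B\sqrt J$ with tilted probability at least $3/4$.

Put $x=J\Lambda'(\eta)-B\sqrt J$. Undoing the tilt and using (14), we get, for large $l$,
$$\mathbb P(S_i\ge x)\ge\tfrac34\,e^{-JI(\eta)-\eta B\sqrt J}\ge l^{-1+\delta/2}.$$
The event $F$ that $S_2,\dots,S_l$ are all below $x$ thus has probability at most $1/l$ for large $l$. It is independent of $S_1$, so
$$\mathbb E\max_iS_i\ge x\,(1-\mathbb P(F))+\mathbb P(F)\,\mathbb ES_1.$$
For $\theta=0$ we have $\mathbb ES_1=0$. For $\theta=1$ we have $\mathbb ES_1\ge-JB$ and $\Lambda'(\eta)\ge\rho^*>0$. In both cases,
$$\mathbb E\max_iS_i\ge(1-o(1))J\Lambda'(\eta)=(1-o(1))(1-\delta)\,\frac{\psi_\theta(I(\eta))}{I(\eta)}\,\ln l .$$

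We also have
$$\frac{\psi_\theta(I(\eta))}{I(\eta)}\ge\frac{\psi_\theta(\rho)}{(1+\delta)\rho}.$$
If $I(\eta)=(1-\delta)\rho$, this follows from Lemma 3(d). Otherwise $\theta=1$, and it follows from $\psi_1(I(\eta))\ge\rho^*$ and $\psi_1(\rho)\le\rho$.

By (15) and (13), $\liminf\mathcal V_\theta/(N\psi_\theta(\rho))\ge(1-\delta)/(1+\delta)$. Letting $\delta\to0$ completes the proof of Theorem 1. □

For the investor with separate accounts, Theorem 1 and Lemma 3(c) reveal a threshold. Under the hypotheses of the theorem, the regret is asymptotic to $(k+1)\ln l$ when $\rho\le\rho^*$. Plain splitting of capital is then asymptotically optimal. For every fixed $\rho>\rho^*$, the optimal regret is smaller by a constant factor.

**Computational complexity.** The numbers $A_t$ are computed once, in $O(d)$ operations. Following the experts takes $O(nl)$ operations per day. The equations for $\beta$ and $W$ are piecewise linear and can be solved by sorting, in $O(l\log l)$ operations per period. These costs do not grow with time. The reduction used for $\theta=1$ and $k\ge1$ enlarges the set of experts, and we make no efficiency claim for it.

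**The dependence on $d$.** We now evaluate the constant for expected regret and give bounds for every $l$.

**Theorem 2.**

*(a) Fix $d,c_0,c_1,c_2,\gamma$. If $l\to\infty$ and $\rho\to0$, then*
$$\mathcal V_0=(1+o(1))\,\kappa\sqrt{2(k+1)N\ln l}.$$
*If the player may not make emergency updates, the same formula holds with $B/2$ in place of $\kappa$.*

*(b) We have $\kappa=\kappa_d$, where $\kappa_1=(\sigma+\lambda)/2$ and*
$$\kappa_{j+1}=\frac{\sigma^2/2+s_j(\sigma+\kappa_j)}{\sigma+s_j},\qquad s_j=\min\{j\sigma_0+2\lambda,\ j\sigma+\lambda\}.$$
*Moreover, $m/2\le\kappa\le\min\{m,B/2\}$, and $\kappa<B/2$ if and only if $(c_1/c_0)^{d-1}<1-\gamma$. For $\gamma=0$,*
$$\kappa=\frac\sigma2+(d-1)\frac{\sigma\sigma_0}{\sigma+\sigma_0}.$$

*(c) For all $l\ge2$, $k\ge0$ and $N\ge(k+1)\log_2l$,*
$$\frac\kappa4\sqrt{(k+1)N\lfloor\log_2l\rfloor}-2kB\ \le\ \mathcal V_0\ \le\ 4\kappa\sqrt{N\big(\ln l+k\ln(4d^2l)\big)}+kB.$$
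*For $k=0$, the upper bound improves to $\kappa\sqrt{2N\ln l}$.*

*Proof.* (a) By (8) and Lemma 3(c), $\psi_0(\rho)\sim\kappa\sqrt{2\rho}$ as $\rho\to0$, so the first claim follows from Theorem 1. For the second, use the algorithm and the slide defined for $c_0=c_1$, where $D\equiv B$. That algorithm makes no emergency updates. For a player who makes none, the proof of Lemma 4 is valid whatever the true $c_0$ is.

(b) Set $\kappa_j=\mathbb ED_t^2/(2\mathbb ED_t)$ with $t=d+1-j$. By (4), $\mathbb ED_t=\sigma+r_t$, and for $t<d$,
$$\mathbb ED_t^2=\sigma^2+2\sigma r_t+2r_t\kappa_{d-t}.$$
This is the recursion. The formula for $\gamma=0$ follows by substitution.

The bound $\kappa\ge m/2$ is the inequality $\mathbb ED^2\ge(\mathbb ED)^2$. The bound $\kappa\le m$ follows from $A\le1+\eta m$ and (8). Since $0<D\le B$, we have $\kappa\le B/2$, with equality exactly when $D\equiv B$, that is, when $m=B$. Finally, $m<B$ is equivalent to $(d-1)(\sigma-\sigma_0)>\lambda$, which is the stated condition.

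(c) The derivative $K_q''(\eta)$ is the variance of $D^q$ under the tilt $e^{-\eta y}$. For $q>0$, the ratio of the second moment to the mean $\nu$ under this tilt is $\mathbb E[D^2e^{-\eta D}]/\mathbb E[De^{-\eta D}]$. This ratio equals $2\kappa$ at $\eta=0$. It is nonincreasing in $\eta$, since its derivative is minus a variance. Thus
$$K_q''(\eta)\le2\kappa\nu-\nu^2\le\kappa^2 .$$
As $K_q(0)=K_q'(0)=0$, we get $\Lambda(\eta)\le\kappa^2\eta^2/2$.

Insert this into (12) and optimize $\eta$. For $k=0$, take $\varepsilon=0$. Otherwise take $\varepsilon=\kappa^2/B^2$, which lies in $[1/(4d^2),1/4]$ because $m\ge\sigma+\lambda\ge B/d$. The middle term of (12) is then at most $\frac83\kappa^2\eta N$, and $2\sqrt{8/3}<4$.

For the lower bound, let $b=\lfloor\log_2l\rfloor$, $P=(k+1)b$ and $J=\lfloor N/P\rfloor$. Label the experts by $b$-bit strings so that every string occurs. Use $k+1$ segments, each with $b$ phases of $J$ periods, and mark nobody afterward. In each period of phase $s$, toss a fair bit and mark the experts whose $s$th bit equals it.

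By Lemma 4, the player's expected loss is at least $PJm/2$. In each segment, compare with an expert whose label takes the less frequent bit in every phase. Its expected loss per phase is
$$\frac m2\Big(J-\mathbb E\Big|\sum_{j\le J}\zeta_j\Big|\Big),$$
where the $\zeta_j$ are independent uniform signs. Khintchine's inequality gives $\mathbb E|\sum_{j\le J}\zeta_j|\ge\sqrt{J/2}$ (Szarek, 1976). By (3) and $J\ge N/(2P)$, the regret is at least $\frac m4\sqrt{PN}-2kB$. Since $m\ge\kappa$, the claim follows. □

For $k=0$, part (c) determines $\mathcal V_0$ up to an absolute factor, uniformly in all parameters with $N\ge\log_2l$.

## 5 Numerical Study

In the regime of Theorem 2(a), the emergency option multiplies the minimax regret by $2\kappa/B$. Without commissions, this factor is
$$\frac1d+\frac{d-1}d\cdot\frac{2\sigma_0}{\sigma+\sigma_0}.$$
Table 2 evaluates the factor for the five periods used by Uziel and El-Yaniv (2020). The entries come from the recursion and involve no market data.

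Table 2: Asymptotic ratio of the minimax regrets with and without emergency updates

| $\sigma_0/\sigma$ | $\lambda/\sigma$ | $d=2$ | $d=4$ | $d=6$ | $d=8$ | $d=10$ |
|---|---|---|---|---|---|---|
| 1 | any | 1 | 1 | 1 | 1 | 1 |
| 1/2 | 0 | 0.83 | 0.75 | 0.72 | 0.71 | 0.70 |
| 1/2 | 0.05 | 0.86 | 0.77 | 0.74 | 0.72 | 0.71 |
| 1/2 | 0.25 | 0.94 | 0.84 | 0.79 | 0.76 | 0.75 |
| 1/10 | 0 | 0.59 | 0.39 | 0.32 | 0.28 | 0.26 |

The first row describes an unrestricted short-term expert. The next three describe an exit to cash with symmetric bounds on log-returns. For instance, daily log-returns in $[-0.1,0.1]$ and a commission of about 1% give $\lambda/\sigma=0.05$. The last row describes an exit to cash when the largest daily fall in log-price is nine times the largest rise.

## 6 Conclusions

For many long-term experts and an oblivious market, we found the asymptotic minimax regret of the long- and short-term trading game with proportional commissions. The short-term expert needs no predictive skill to lower this regret. A sufficiently high floor on its returns is enough, and a randomized stop-loss rule extracts the full asymptotic benefit.

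We do not know the exact constant for a fixed number of experts or stocks, or whether one strategy attains it for all $k$ at once. Our lower bounds also do not cover investors who net trades across accounts or buy portfolios that no expert recommends.
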